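\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\G}{G_{\bs\theta}(\bs N)}
\newcommand{\bigO}{\mathcal{O}}

\title{Deriving the Simplex Integral for Closed Systems\\ by Ordering Jobs on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihoods in closed product-form queueing networks depend on a normalizing
constant. For multiclass networks of fixed-rate single-server nodes, Casale
showed that this constant is an integral over the unit simplex. Earlier
derivations reduce the identity to a separate integration formula, and the
shortest reduces it to Dirichlet's integral, which is itself a special case
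of the identity. We give a direct proof, valid for all real demands. Following
Bayes's billiard argument, we place the jobs and the boundaries between queues
on the unit interval and integrate one step function in two ways. We then
recover Casale's explicit sum for the constant and his extension to infinite
servers. For single-server networks in which demands are nonnegative and each
class has a positive demand, we also give a self-contained proof of his Laplace
approximation of the perturbed integral, with an error constant that depends
only on the number of nodes.
\end{abstract}

\section{Introduction}
Closed queueing networks describe systems in which a fixed population of jobs
competes for service. Under product-form assumptions~\cite{BCMP}, their
equilibrium probabilities are explicit up to a normalizing constant. This
constant is a sum over the whole state space, and it must be evaluated
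repeatedly when a model is fitted to data.

The main result of Casale~\cite[Theorem~3.1]{Cas} turns the sum, for a network
of single-server nodes, into the integral of a product of linear forms over the
unit simplex. The cubature rules, asymptotic expansions and sampling methods of
that paper all start from this identity. Two proofs are given there. One goes
through divided differences and the Hermite--Genocchi formula. The other expands
the integrand into monomials and quotes Dirichlet's integral for each of them.

We prove the identity without an auxiliary integration formula. Up to a
factorial factor, the normalizing constant is the total weight of all ways to
write the jobs in a row, with bars between consecutive queues. If jobs and bars
are given positions in the unit interval, every row occupies the same volume.
If the bars are held fixed, the jobs can be integrated out one at a time. These
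two facts give the two sides of the identity. The device of comparing an integral
with a count of orderings is classical. Our contribution is to apply it to the
whole multiclass sum at once.

Section~\ref{sec:background} fixes notation and reviews earlier derivations.
Section~\ref{sec:exact} proves the main theorem and two related exact formulas;
the proof of the main theorem is contained entirely in Section~\ref{sec:main}.
Section~\ref{sec:ae} treats the other theorem of~\cite{Cas}, the asymptotic
expansion. Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

\subsection{Notation}
We use the notation of~\cite{Cas}, whose results we cite by their numbers in
the arXiv version. There are $M$ nodes. Nodes $1,\dots,K$, with $K\ge1$, are
fixed-rate single servers, and the others are infinite servers. Class
$r\in\{1,\dots,R\}$ has $N_r\ge0$ jobs and demand $\theta_{kr}$ at node $k$.
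We put $\bs N=(N_1,\dots,N_R)$ and $N=\sum_rN_r$. The state space
$\mathcal S_M$ consists of the nonnegative integer matrices $\bs n=[n_{kr}]$
with $\sum_kn_{kr}=N_r$ for all $r$. With $n_k=\sum_rn_{kr}$ and $0^0=1$, the
normalizing constant is
\begin{equation}
\label{eq:G}
\G=\sum_{\bs n\in\mathcal S_M}\ \prod_{i=1}^Kn_i!\,
\prod_{k=1}^M\prod_{r=1}^R\frac{\theta_{kr}^{n_{kr}}}{n_{kr}!}.
\end{equation}
The simplex $\Delta_K=\{\bs u\in\mathbb R^K:u_k\ge0,\ \sum_ku_k=1\}$ carries
the measure $d\bs u=du_1\cdots du_{K-1}$, which is a unit point mass when
$K=1$. We abbreviate
\[
S_r(\bs u)=\sum_{k=1}^K\theta_{kr}u_k,\qquad
\sigma_r=\sum_{k=K+1}^M\theta_{kr}.
\]

\subsection{Earlier derivations}
\label{sec:related}

\subsubsection{Analytic methods}
The first proof in~\cite{Cas} starts from the integral of McKenna and
Mitra~\cite{MM} over the positive orthant. It passes to a single class by
differentiation, identifies the single-class constant with a divided
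difference, and applies the Hermite--Genocchi formula. One can also pass from
the orthant to the simplex by integrating out a radial variable. Starting
from~\eqref{eq:G}, that route uses the multinomial theorem, the gamma integral
twice, and a nonlinear change of variables.

An equivalent identity for generating functions appears earlier in Baldoni
et al.~\cite[Corollary~11]{BBDKV}, building on an exponential integral that they
compute by induction on the dimension; see also Lasserre and
Avrachenkov~\cite{LA}. The link with queueing networks is discussed
in~\cite{CasNote}.

\subsubsection{Reduction to Dirichlet's integral}
The shortest derivation we know is the one given after Theorem~3.1
in~\cite{Cas}. It expands each power $S_r(\bs u)^{N_r}$ and then invokes
\begin{equation}
\label{eq:dirichlet}
\int_{\Delta_K}\prod_{k=1}^Ku_k^{n_k}\,d\bs u
=\frac{n_1!\cdots n_K!}{(n_1+\dots+n_K+K-1)!}.
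\end{equation}
This takes two lines if~\eqref{eq:dirichlet} is granted. However,
\eqref{eq:dirichlet} is exactly the main theorem for $R=K$ and $\bs\theta$ the
identity matrix, where $\G=1$. All the integration is therefore left to that
case. It is usually done by induction on $K$ from the beta integral, or from
gamma integrals and a Jacobian.

\subsubsection{Counting methods}
The experiment of throwing one ball to divide a table, followed by further
balls that fall on either side of it, is due to Bayes~\cite{Bayes}. Counting the
orders of the balls is a well-known way to evaluate the beta
integral~\cite{BH}, and with several dividing balls it
gives~\eqref{eq:dirichlet}. The same principle relates volumes to linear
extensions of posets~\cite{Sta86}, and it underlies Stanley's interpretation of
Selberg's integral, described in~\cite{Haupt}. On the queueing side, states that
record the order of the jobs in each queue are standard~\cite{BCMP,Kelly}.

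We combine these two ideas by letting a ball carry a weight that depends on its
class and on the interval in which it lands. The billiard argument then gives
the full theorem, with no need to isolate~\eqref{eq:dirichlet} and expand the
integrand afterwards. We have not found this derivation in the literature.

\subsection{Motivating example: two jobs and two queues}
Let $M=K=2$, with a job $A$ of class 1 and a job $B$ of class 2. Write the
first queue to the left of a bar and the second to its right. There are six
rows:
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Row & $AB\,|$ & $BA\,|$ & $A\,|\,B$ & $B\,|\,A$ & $|\,AB$ & $|\,BA$\\
\midrule
Weight & $\theta_{11}\theta_{12}$ & $\theta_{11}\theta_{12}$ &
$\theta_{11}\theta_{22}$ & $\theta_{21}\theta_{12}$ &
$\theta_{21}\theta_{22}$ & $\theta_{21}\theta_{22}$\\
\bottomrule
\end{tabular}
\end{center}
The weights add up to $\G$. Drop the three symbols independently and uniformly
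on $(0,1)$. The six rows are equally likely, so the mean weight is $\G/3!$.
Given that the bar lands at $u$, the jobs choose their sides independently, so
the mean weight is also
\[
\int_0^1\bigl(\theta_{11}u+\theta_{21}(1-u)\bigr)
\bigl(\theta_{12}u+\theta_{22}(1-u)\bigr)\,du .
\]

\section{Exact results}
\label{sec:exact}

\subsection{Integral form over the unit simplex}
\label{sec:main}

\begin{theorem}[{\cite[Theorem~3.1]{Cas}}]
\label{thm:main}
Let $M=K\ge1$. For all populations and all real demands,
\begin{equation}
\label{eq:main}
\G=\frac{(N+K-1)!}{N_1!\cdots N_R!}
\int_{\Delta_K}\prod_{r=1}^R\Biggl(\sum_{k=1}^K\theta_{kr}u_k\Biggr)^{N_r}d\bs u .
\end{equation}
\end{theorem}

\begin{proof}
Label the jobs. A \emph{row} is an arrangement in a line of the $N$ jobs and
$K-1$ identical bars. The bars separate $K$ queues, possibly empty. Give a
class-$r$ job in queue $k$ the weight $\theta_{kr}$, and give a row the product
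of the weights of its jobs. A row in state $\bs n$ is specified by assigning the
jobs to queues, in $\prod_r\bigl(N_r!/\prod_kn_{kr}!\bigr)$ ways, and ordering
each queue, in $\prod_kn_k!$ ways. So~\eqref{eq:G} says that
\begin{equation}
\label{eq:rows}
\text{the total weight of all rows is }\ N_1!\cdots N_R!\,\G .
\end{equation}

Place the bars at $0<t_1<\dots<t_{K-1}<1$ and job $j$ at $x_j\in(0,1)$. Let
$W(\bs t,\bs x)$ be the weight of the row read from left to right; ties have
measure zero. Each row corresponds to one ordering of the $N+K-1$ coordinates,
and by symmetry each ordering occupies volume $1/(N+K-1)!$ in the unit cube.
Hence
\[
\iint W\,d\bs x\,d\bs t=\frac{N_1!\cdots N_R!}{(N+K-1)!}\,\G .
\]

Now fix the bars, and let $u_1,\dots,u_K$ be the lengths of the intervals into
which they cut $(0,1)$. Then $W$ is a product of step functions, one in each
variable $x_j$. For a class-$r$ job the step function equals $\theta_{kr}$ on
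the $k$th interval, so its integral is $\sum_k\theta_{kr}u_k$. The substitution
$t_k=u_1+\dots+u_k$ has determinant one, and therefore
\[
\iint W\,d\bs x\,d\bs t
=\int_{\Delta_K}\prod_{r=1}^R\Biggl(\sum_{k=1}^K\theta_{kr}u_k\Biggr)^{N_r}d\bs u .
\qedhere
\]
\end{proof}

The proof uses no induction, polynomial expansion or special function, and the
only integrals it evaluates are those of step functions. Equal, zero and
negative demands need no separate treatment. It also explains each part
of~\eqref{eq:main}: $(N+K-1)!$ counts the orderings of jobs and bars, the
factors $N_r!$ remove the job labels, and $u_k$ is the length of the interval
that holds queue $k$.

\subsection{Explicit solution}
Replacing the unit interval by finitely many slots gives an explicit sum.
In~\cite{Cas} this sum is derived from Theorem~\ref{thm:main} by repeated finite
differencing and a Vandermonde convolution. Here it follows
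from~\eqref{eq:rows} by one inclusion--exclusion, as in Ryser's formula for the
permanent~\cite{Ryser}.

\begin{proposition}[{\cite[Corollary~3.3]{Cas}}]
Let $M=K\ge1$. With $\bs h$ ranging over nonnegative integer $K$-vectors and
$h=\sum_kh_k$,
\[
\G=\sum_{\bs h:\,h\le N}\frac{(-1)^{N-h}}{N_1!\cdots N_R!}\binom{N+K-1}{N-h}
\prod_{r=1}^R\Biggl(\sum_{k=1}^K\theta_{kr}h_k\Biggr)^{N_r}.
\]
\end{proposition}

\begin{proof}
Take $N+K-1$ slots in a line. Put the bars in $K-1$ distinct slots and each job
in any of the other $N$, allowing jobs to share a slot. Assign weights as
before. The rows are exactly the placements with no empty slot.

Suppose that a given set of $N-h$ slots is required to be empty, where
$0\le h\le N$. Placing the bars among the remaining $h+K-1$ slots amounts to
choosing the numbers $h_1,\dots,h_K$, with sum $h$, of slots available to the
queues. The jobs then choose their slots independently, for a total weight of
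$\prod_r(\sum_k\theta_{kr}h_k)^{N_r}$. There are $\binom{N+K-1}{N-h}$ such
sets, so inclusion--exclusion and~\eqref{eq:rows} give the formula.
\end{proof}

\subsection{Infinite server nodes}
The extension to infinite servers follows by the usual convolution of
subnetworks.

\begin{corollary}[{\cite[Corollary~3.4]{Cas}}]
For $M\ge K\ge1$,
\[
\G=\int_{\Delta_K}\int_0^\infty e^{-v}v^{K-1}
\prod_{r=1}^R\frac{(\sigma_r+vS_r(\bs u))^{N_r}}{N_r!}\,dv\,d\bs u .
\]
\end{corollary}

\begin{proof}
Group the states in~\eqref{eq:G} by the numbers $m_r$ of class-$r$ jobs at
single servers, and let $m=\sum_rm_r$. Theorem~\ref{thm:main} for the single
servers and the multinomial theorem for the other nodes give
\[
\G=\sum_{\bs0\le\bs m\le\bs N}(m+K-1)!\int_{\Delta_K}\prod_{r=1}^R
\frac{S_r(\bs u)^{m_r}}{m_r!}\,\frac{\sigma_r^{N_r-m_r}}{(N_r-m_r)!}\,d\bs u .
\]
Write $(m+K-1)!=\int_0^\infty e^{-v}v^{m+K-1}dv$ and sum over each $m_r$ by the
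binomial theorem.
\end{proof}

\section{Asymptotic expansion}
\label{sec:ae}

\subsection{Preliminaries}
In this section $M=K$, the demands are nonnegative, and each class has at least
one positive demand. For $\epsilon>0$ put $a=1+\epsilon N$ and $\eta=N+Ka$.
The perturbed integral studied in~\cite{Cas} is
\[
I_\epsilon(N)=\int_{\Delta_K}\prod_{i=1}^Ku_i^{a-1}\prod_{r=1}^RS_r(\bs u)^{N_r}\,d\bs u .
\]
When $\epsilon N$ is an integer, Theorem~\ref{thm:main} identifies it, up to
factorials, with the normalizing constant of the network in which each node
permanently holds $\epsilon N$ extra jobs of unit demand. Define
\[
F(\bs u)=\prod_{i=1}^Ku_i^{a}\prod_{r=1}^RS_r(\bs u)^{N_r}.
\]

\subsection{Laplace's method}
The next statement is~\cite[Theorem~4.1]{Cas}, with the error made uniform in
the demands, the classes and $\epsilon$.

\begin{theorem}
\label{thm:laplace}
Under the assumptions of this section, the equations
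\begin{equation}
\label{eq:fixed}
\eta u_i=a+\sum_{r=1}^RN_r\frac{\theta_{ir}u_i}{S_r(\bs u)},\qquad i=1,\dots,K-1,
\end{equation}
have a unique solution $\hat{\bs u}$ among the points of $\Delta_K$ where they
are defined. For $i,j\le K$ set
\begin{equation}
\label{eq:A}
A_{ij}=\Biggl(\sum_{r=1}^R\frac{N_r\theta_{ir}\theta_{jr}}{S_r(\hat{\bs u})^2}
-\eta\Biggr)\hat u_i\hat u_j\quad(i\ne j),\qquad
A_{ii}=-\sum_{j\le K,\ j\ne i}A_{ij}.
\end{equation}
The matrix $\bs A=[A_{ij}]_{i,j=1}^{K-1}$ is positive definite, and for all
sufficiently large $a$,
\begin{equation}
\label{eq:laplace}
I_\epsilon(N)=\sqrt{\frac{(2\pi)^{K-1}}{\det\bs A}}\;F(\hat{\bs u})\,
\bigl(1+\bigO(a^{-1})\bigr).
\end{equation}
The threshold on $a$ and the implied constant depend only on $K$. In particular,
for fixed $K$ and $\epsilon>0$ the relative error is $\bigO(N^{-1})$ as
$N\to\infty$.
\end{theorem}

The proof in~\cite{Cas} applies a logistic transformation and checks the
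hypotheses of Laplace's method. We use only the linearization of that
transformation, which keeps the integrand a product of powers of affine
functions. Bounding the Taylor remainder in the norm of the Hessian, and the
tail by concavity, are standard techniques; see for example~\cite{NN,Spok}.

\subsection{Proof of Theorem~\ref{thm:laplace}}
For $K=1$ the formula is exact, the empty determinant being $1$. Let $K\ge2$.

\subsubsection{Stationary point}
Summed over $i=1,\dots,K$, both sides of~\eqref{eq:fixed} equal $\eta$. A
solution therefore satisfies the $K$th equation too, and has $u_i\ge a/\eta>0$
for all $i$. Dividing by $u_i$, we see that~\eqref{eq:fixed} says
$\partial_i\log F=\eta$ for all $i$. Since
$\sum_iu_i\,\partial_i\log F=\eta$ identically, this is equivalent to $\bs u$
being a stationary point of $\log F$ in the relative interior of $\Delta_K$.
There is exactly one such point, because $F$ is continuous, vanishes on the
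boundary, and is positive and strictly log-concave inside.

\subsubsection{Linear coordinates}
Let $\bs p_r$ be the probability vector with entries
$\theta_{ir}\hat u_i/S_r(\hat{\bs u})$. Then~\eqref{eq:fixed} reads
$a\bs1+\sum_rN_r\bs p_r=\eta\hat{\bs u}$. For $\bs x\in\mathbb R^K$ define
linear forms $z_j$ and exponents $\nu_j$ by
\[
z_i=x_i-\hat{\bs u}\cdot\bs x,\quad\nu_i=a\quad(i\le K);\qquad
z_{K+r}=\bs p_r\cdot\bs x-\hat{\bs u}\cdot\bs x,\quad\nu_{K+r}=N_r\quad(r\le R).
\]
The preceding identity and $\sum_j\nu_j=\eta$ give
\begin{equation}
\label{eq:moments}
\sum_j\nu_jz_j=0,\qquad
\rho^2:=\sum_j\nu_jz_j^2
=a\sum_ix_i^2+\sum_rN_r(\bs p_r\cdot\bs x)^2-\eta(\hat{\bs u}\cdot\bs x)^2,
\end{equation}
with $\rho\ge0$. The matrix of this quadratic form has the off-diagonal entries
in~\eqref{eq:A}. Its rows sum to zero, since adding a constant to all $x_i$
changes no $z_j$. From now on set $x_K=0$ and regard $\bs x$ as a point of
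$\mathbb R^{K-1}$, so that $\rho^2=\bs x^T\bs A\bs x$. If $\rho=0$, then all
$x_i$ are equal and hence zero. Thus $\bs A$ is positive definite.

Substitute $u_i=\hat u_i(1+z_i)$. Then $\sum_iu_i=1$ and
$S_r(\bs u)=S_r(\hat{\bs u})(1+z_{K+r})$. The Jacobian matrix is
$\operatorname{diag}(\hat u_i)-[\hat u_i\hat u_j]$ with $i,j<K$, and its
determinant is
$\hat u_1\cdots\hat u_{K-1}(1-\sum_{i<K}\hat u_i)=\hat u_1\cdots\hat u_K$.
Consequently
\begin{equation}
\label{eq:f}
I_\epsilon(N)=F(\hat{\bs u})\int_{\mathbb R^{K-1}}f\,d\bs x,\qquad
f=\prod_{i=1}^K(1+z_i)^{a-1}\prod_{r=1}^R(1+z_{K+r})^{N_r},
\end{equation}
where $f$ is set to zero outside the convex set $\{z_1,\dots,z_K>-1\}$. The
function $f$ is log-concave and $f(\bs0)=1$.

\subsubsection{Gaussian comparison}
Put $\delta=a^{-1/2}$ and $T=\delta^{-1/3}$, and take $a$ large enough that
$T\ge2$. All implied constants below depend only on $K$. We have
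$|z_j|\le\delta\rho$ for every $j$. For $j\le K$ this follows from
$az_j^2\le\rho^2$, and each $z_{K+r}$ is a convex combination of
$z_1,\dots,z_K$. Hence $\sum_j\nu_j|z_j|^3\le\delta\rho^3$ and
$\sum_j\nu_jz_j^4\le\delta^2\rho^4$.

If $\rho\le T$, then $|z_j|\le1/4$. Taylor's formula for $\log(1+z)$
and~\eqref{eq:moments} give
\[
\log f=-\frac{\rho^2}{2}+c+\bigO\bigl(\delta^2(\rho^2+\rho^4)\bigr),\qquad
c:=\frac13\sum_j\nu_jz_j^3-\sum_{i=1}^Kz_i=\bigO\bigl(\delta(\rho+\rho^3)\bigr).
\]
Both $c$ and the remainder are $\bigO(1)$ in this region, so there
\[
f=e^{-\rho^2/2}\bigl(1+c+\bigO(\delta^2(1+\rho^6))\bigr).
\]

On the ellipsoid $\rho=T$ we have $\log f=-T^2/2+\bigO(1)\le-T$ once $a$ is
large. Concavity of $\log f$ along rays from $\bs0$ then gives $f\le e^{-\rho}$
for $\rho>T$. In that region we also have $e^{-\rho^2/2}\le e^{-\rho}$ and
$\delta^2\rho^6\ge1$. Combining the two regions, on all of $\mathbb R^{K-1}$,
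\[
f=e^{-\rho^2/2}\bigl(1+c\,\mathbf 1_{\{\rho\le T\}}\bigr)
+\bigO\bigl(\delta^2(1+\rho^6)e^{-\rho}\bigr).
\]
The term containing $c$ is odd in $\bs x$ and integrates to zero. The
substitution $\bs y=\bs A^{1/2}\bs x$ makes $\rho=|\bs y|$, and yields
\[
\int_{\mathbb R^{K-1}}f\,d\bs x
=\frac{(2\pi)^{(K-1)/2}+\bigO(\delta^2)}{\sqrt{\det\bs A}} .
\]
Together with~\eqref{eq:f}, this proves~\eqref{eq:laplace}.\qed

\section{Conclusion}
\label{sec:conclusion}
For a closed product-form network of fixed-rate single servers, the state-space
sum and the simplex integral are two evaluations of the integral of one step
function. The same picture on finitely many slots gives an explicit sum for the
normalizing constant. The Laplace approximation needs only a linear change of
variables and log-concavity. As in~\cite{Cas}, it concerns the perturbed
integral, and our bound says nothing about the regime in which $\epsilon N$
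stays small.

\end{document}
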